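# Follow One, but Not Two: The Worst-Case Complexity of Best Response Service Placement under User Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge services must be placed anew when users move, and a popular method lets the users take turns choosing their cheapest server. With linear computing delays and general communication delays, as in the model of Ouyang, Zhou and Chen, this is a potential game in which a short path to an equilibrium always exists. We determine how much mobility the method can absorb in the worst case. If one user moves in an equilibrium of $N$ users and $M$ servers, every order of turns restores equilibrium within $NM(M+1)$ updates. If two users move, the updates can be made to carry out any polynomial-space computation, with high probability even when each turn is drawn uniformly at random. Predicting the outcome is therefore PSPACE-hard. Convergence can take $2^{N^{1/21}}$ updates in random order, and $2^{\Omega(N)}$ rounds in a suitably chosen cyclic order. The hard instances have equal workloads and at most two usable servers per user, but exponentially spread capacities. With only $d$ distinct capacities, every order converges within $(NM)^{O(d)}$ updates.

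## I. Introduction

Interactive mobile applications need answers within milliseconds. Mobile edge computing (MEC) supplies them by hosting each user's service on a nearby server. Since users travel and servers are shared, the placement has to be revised continually. Ouyang, Zhou and Chen [1] reduce this task to one placement problem per time slot. For large networks they solve it by *best response update*: users take turns switching to their cheapest server until nobody wants to switch. Other distributed MEC schemes, such as [2], use the same principle.

The appeal of the method is its speed. The game has a potential, so the updates terminate. From every placement, some short sequence of best responses reaches an equilibrium ([3] and [1, Theorem 1]). However, neither fact gives a polynomial bound on the number of rounds actually taken, which enters the complexity estimate of [1] as an unspecified factor. Consider the mildest situation, in which the network is in equilibrium and a few users change location. One expects a quick repair, especially if the turns are randomized.

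We show that this expectation is correct for one user and can fail for two.

1. After **one** user moves, every order of turns converges within $NM(M+1)$ updates (Theorem 3).
2. After **two** users move, turns drawn independently and uniformly at random can simulate any polynomial-space computation with probability $1-o(1)$. The outcome is PSPACE-hard to predict, and convergence can take $2^{N^{1/21}}$ updates (Theorem 2).
3. For the cyclic order of [1, Algorithm 3], with a worst-case numbering of the users, prediction is PSPACE-complete and convergence can take $2^{\Omega(N)}$ rounds. The bound on rounds also holds with high probability from a random initial placement (Theorem 1).
4. These hard instances use exponentially spread capacities. With $d$ distinct capacities, every order converges from every placement within $(NM)^{O(d)}$ updates (Theorem 4).

The difference between one user and two has a simple source. A user who switches leaves a hole at one server and a surplus at another. A single surplus and a single hole can travel, but they cannot multiply. Two surpluses that meet can expel a user who later returns, and this creates a new surplus and a new hole. We build an amplifier from this effect.

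Two obstacles remain. The potential forbids any placement from recurring, so the amplifiers must be recharged from a hierarchy of energy levels. Random timing errors also accumulate, so signals must be resynchronized reliably for exponentially many steps.

Section II discusses earlier work and Section III gives the model. Section IV presents the constructions and treats the cyclic order. Section V analyzes the random order and proves the upper bounds. Section VI concludes.

## II. Related Work

In a singleton congestion game each player picks one resource. If all players have the same delay functions, Rosenthal's potential [4] applies, and every order converges within $N^2M$ updates [5]. Communication delays add player-specific constants. The potential survives this change [6], but our results show that the polynomial bound does not.

With fully player-specific delay functions, best responses may cycle, although Milchtaich [3] proved that a short path to an equilibrium always exists. The closest work to ours is by Ackermann and Röglin [7]. For two-strategy games they prove quadratic bounds on trees and, in random order, on circles. They conjecture that random order takes superpolynomial expected time in general, and support this by simulations. We borrow their view of overloads and underloads as tokens, and their observation that tokens can multiply. Theorem 2(a) implies the statement of their conjecture. It does so within a class of exact potential games, from a start at which only two players are dissatisfied.

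For general congestion games, hardness follows from PLS reductions, which produce states from which *every* improving path is long [8], [9]. That approach is unavailable here, because short paths always exist. Exponential bounds for random dynamics despite short paths are known for two-sided matching markets, where the dynamics can cycle [10]. Our hardness results resemble those for the simplex method [11], in that the problem is easy while the behavior of a standard algorithm is PSPACE-hard to predict. The idea of powering a computation by a binary counter under a decreasing energy comes from Hopfield networks [12].

## III. System Model and Problem Formulation

### A. Service Placement Model

There are $N$ users and $M$ nodes. User $k$ is placed at a node $x_k$, and $N_i$ is the number of users at node $i$. In [1], the cost of user $k$ at node $i$ is
$$VR^kN_i/F_i+VH_i^k+\rho_i^k .$$
Here $R^k>0$ is the workload, $F_i$ the capacity, $H_i^k$ the communication delay, $\rho_i^k$ a migration charge and $V>0$ a control parameter. Dividing by $VR^k$ preserves preferences and gives the cost
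$$a_iN_i+c_i^k,\qquad a_i=1/F_i. \tag{1}$$

As in [1], no structure is imposed on the delays. Hence all slopes $a_i>0$ and constants $c_i^k\ge0$ arise, already with $V=R^k=1$ and $\rho_i^k=0$. We also allow negative constants, since adding one number to all constants of a user changes nothing. When a user switches, its cost (1) changes by the same amount as the potential
$$\Phi=\sum_i a_i\frac{N_i(N_i+1)}2+\sum_k c^k_{x_k}. \tag{2}$$

### B. Update and Mobility Model

On its turn, a user who can strictly lower its cost switches to a cheapest node, with ties going to the smallest index. This switch is an *update*. A placement with no possible update is a *Nash equilibrium*. In the *cyclic order*, users $1,\dots,N$ take turns in repeated rounds. In the *random order*, each turn goes to an independent, uniformly random user.

**Definition 1.** An *instance with $p$ moving users* consists of a game, a Nash equilibrium of it, and new constants for $p$ users. Updates start from that equilibrium and use the new constants. All other data stay fixed.

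## IV. Programming the Best Response Update

We first express computations as programs of a restricted form, and then translate programs into games.

### A. Problem Transformation via Programs

**Definition 2.** A *program* is a finite, linearly ordered set of instructions, one of which is the start. Each instruction $I$ has a flag, initially on. It also has three sets $\mathrm{Off}(I)$, $\mathrm{On}(I)$ and $\mathrm{Next}(I)$, which contain neither $I$ nor the start. Every member of $\mathrm{On}(I)$ is lower than $I$.

Executing $I$ switches off the flags of $I$ and $\mathrm{Off}(I)$, and then switches on those of $\mathrm{On}(I)$. Control passes to the member of $\mathrm{Next}(I)$ whose flag is on. If there is none, the program halts. We require that there is never more than one.

**Lemma 1.**

(a) For every $r$, some program with $3r+2$ instructions and sets of size at most two executes between $2^r$ and $2^{r+3}$ instructions.

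(b) Fix a language in PSPACE. From a word $w$ one can build, in polynomial time, a program that executes at most $2^{\mathrm{poly}(|w|)}$ instructions. It has an instruction $\mathsf{Yes}$, lying in no Off or On set, that is executed exactly when $w$ is in the language.

*Proof.* (a) Use the instructions below, for $1\le j\le r$, with start $\mathsf A_r$. Order them by $\mathsf A_j>\mathsf B_j>\mathsf C_j>\mathsf A_{j-1}$ and $\mathsf A_0>\mathsf C_0$. Unlisted sets are empty.

| Instruction | Off | On | Next |
|---|---|---|---|
| $\mathsf A_j$ | $\mathsf C_j$ | $\mathsf B_j,\mathsf A_{j-1}$ | $\mathsf A_{j-1}$ |
| $\mathsf B_j$ | | $\mathsf C_j,\mathsf A_{j-1}$ | $\mathsf A_{j-1}$ |
| $\mathsf C_{j-1}$ | | | $\mathsf B_j,\mathsf C_j$ |
| $\mathsf A_0$ | | $\mathsf C_0$ | $\mathsf C_0$ |

By induction, control passes from $\mathsf A_j$ to $\mathsf C_j$ without changing any flag of larger index. Indeed, at the first return from $\mathsf C_{j-1}$, the flag of $\mathsf B_j$ is on and that of $\mathsf C_j$ is off. At the second return the reverse holds. The program executes $5\cdot2^r-3$ instructions, including $2^r$ executions of $\mathsf A_0$.

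(b) Take a polynomial-space Turing machine for the language, and let $2^r$ exceed its running time. Add instructions $\mathsf{Write}(p,s,x)$ below $\mathsf A_0$, and instructions $\mathsf{Head}(p,s)$ and $\mathsf{Read}(p,s,x)$ below those. Here $p$ is a tape position, $s$ a state and $x$ a symbol.

- $\mathsf A_0$ now switches on $\mathsf C_0$ and all Write instructions. Its Next set consists of all Head instructions.
- For a nonhalting state $s$, the Next set of $\mathsf{Head}(p,s)$ consists of all $\mathsf{Read}(p,s,\cdot)$. It is $\{\mathsf{Yes}\}$ for the accepting state and empty for the rejecting state.
- $\mathsf{Read}(p,s,x)$ passes control to $\mathsf{Write}(p,s,x)$.
- Suppose that the machine then writes $x'$ and goes to position $p'$ and state $s'$. The instruction $\mathsf{Write}(p,s,x)$ switches off all $\mathsf{Read}(p,\cdot,\cdot)$, switches on all $\mathsf{Read}(p,\cdot,x')$ and $\mathsf{Head}(p',s')$, and passes control to $\mathsf C_0$.

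A new highest start instruction sets the Head and Read flags to the initial configuration and passes control to $\mathsf A_r$. Whenever $\mathsf A_0$ is executed, exactly one Head flag is on, and $\mathsf{Read}(p,s,x)$ is on exactly when position $p$ holds $x$. Each execution of $\mathsf A_0$ thus performs one machine step. ∎

### B. Arcs and Cells

Each user will have at most two *admissible* nodes, with prohibitive constants elsewhere. We fix a *nominal* placement. The *excess* $z_v$ is the load of node $v$ minus its nominal load. A positive unit of excess is a *surplus*, and a negative unit is a *hole*.

The nodes have distinct ranks in $\{1,\dots,M\}$, and $a_v=(4N)^{\operatorname{rank}(v)}$. All numbers therefore have polynomially many bits. In the costs below, the user is counted at the node being evaluated.

An **arc** $u\to v$ with threshold $\tau\ge1$ is a user with nominal position $u$, called its home, where $u$ outranks $v$. Its costs are $a_u(z_u-\tau+\frac12)$ at $u$ and $a_vN_v\in(0,a_u/4]$ at $v$. Consequently,
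$$\text{it leaves home iff } z_u\ge\tau,\qquad \text{it returns iff } z_u\le\tau-2. \tag{3}$$
The threshold is 1 unless stated otherwise. An arc reacts only to its home. By leaving it passes a surplus to $v$, and by returning it passes a hole to $v$. We call such a round trip a *visit* to $v$.

A **cell** has a high node $i$, a low node $j$ of smaller rank, and two users. The *outlet* is an arc with home $i$. The *latch* has nominal position $j$, and costs $a_i(z_i-1)$ at $i$ and $a_j(z_j-\frac12)$ at $j$. Let $z_v'$ be the excess that $v$ would have with the latch on it. Then
$$\text{the latch prefers } i \iff z_i'\le0,\ \text{ or }\ z_i'=1\text{ and }z_j'\ge1. \tag{4}$$

The cell is *armed* in its nominal position. It is *spent* if the latch is at $i$ and the outlet is away, so that $z_i=0$ and $z_j=-1$. Both states are stable. A visit to $j$ is a *trigger*, and a visit to $i$ is a *reload*.

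**Lemma 2.** Suppose that a cell has time to settle after a visitor arrives and again after it leaves.

(a) A trigger leaves the cell spent. If the cell was armed, its outlet passes on one surplus.

(b) After a reload of a spent cell, both of its users wish to enter $i$. If the outlet acts first, the cell becomes armed and passes on one hole. Otherwise it is spent again and passes on nothing.

*Proof.* (a) In an armed cell, the visitor makes $z_i'=z_j'=1$. The latch enters $i$, and the outlet then leaves. In a spent cell $z_i'=0$, so the latch ignores $j$.

(b) The visitor makes $z_i'=1$ and $z_j'=0$, so the latch goes to $j$. When the visitor leaves, $z_i=-1$, which attracts both users. Once either has entered, the other is content by (3) and (4). ∎

### C. From Programs to Games

A **module** is an acyclic network of arcs containing one or more *lanes*. Each lane is fed by the outlets of a first and a second cell. The module also has *output arcs* to specified cells, and it *fires* when each output arc pays one visit. A module is *ready* if at least one eighth of its lanes have both cells armed. It is *spent* if all its cells are spent.

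Instruction $I$ is represented by four modules $I^1,\dots,I^4$. They are all ready when its flag is on, and all spent when it is off. Their outputs are as follows.

- $I^1$ triggers all first cells of the modules of $\mathrm{Off}(I)\cup\mathrm{On}(I)$, and all cells of $I^2$.
- $I^2$ triggers all second cells of those same modules, and all cells of $I^3$.
- $I^3$ reloads all cells of the modules of $\mathrm{On}(I)$, and triggers all cells of $I^4$.
- $I^4$ triggers all cells of $J^1$ for every $J\in\mathrm{Next}(I)$.

Give the smallest ranks to the low nodes of all cells. Rank the other nodes by the order of their instructions, and topologically within each module. Since $\mathrm{On}(I)$ lies below $I$, every arc descends in rank.

The nominal placement is an equilibrium in which all modules are ready. It includes two additional users, each confined to a private node. These are the moving users. After moving, both have a single admissible node, namely the entrance of one lane in the first module of the start instruction.

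Suppose that their arrival fires this module, and that the following properties hold throughout.

- **(P1)** Triggering all cells of a ready module makes it spent and fires it.
- **(P2)** Triggering only the first cells, or only the second cells, spends those cells and moves no output arc.
- **(P3)** Reloading a spent module makes it ready and moves no output arc.
- **(P4)** All effects of a firing, other than the activity of its successor, end before an output arc of the successor moves.

By induction, $I^1,\dots,I^4$ then fire in turn exactly when the program executes $I$, and they change the flags as $I$ does. When the program halts, the game reaches an equilibrium. For Lemma 1(b), mark an outlet of $\mathsf{Yes}^1$. This user ends away from its initial node exactly when $\mathsf{Yes}$ is executed. It remains to build modules satisfying (P1)–(P4).

### D. Modules for the Cyclic Order

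Let $L\ge2$ bound the number of outputs of any module. A module has one lane, with *hubs* $h_1,\dots,h_L$ and a sink $h_{L+1}$. Hub $h_s$ is the home of three arcs:

1. a *side arc* of threshold 2, leading to a path of $20L$ arcs;
2. an arc to a private node, from which another arc leads to $h_{s+1}$;
3. an arc directly to $h_{s+1}$.

The last arc of each path is an output arc, or leads to a sink if it is not needed. When both cells of a lane are to be triggered, they are served by consecutive hubs, with the first cell earlier. The outlet of a second cell leads directly to $h_1$. The outlet of a first cell reaches $h_1$ through two further arcs.

Number the users as follows. The arcs other than outlets come first, by increasing rank of their homes, and in the listed order at each hub. The cells come next, with each outlet immediately before its latch. The moving users come last.

**Theorem 1.** Consider the cyclic order, with the numbering of users part of the instance.

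(a) There are instances with two moving users that need $2^{\Omega(N)}$ rounds.

(b) For instances with two moving users, deciding whether a marked user ends away from its initial node is PSPACE-complete.

(c) There are games with $M=O(N^3)$ that need $2^{\Omega(N)}$ rounds with probability $1-O(1/N)$ from a uniformly random initial placement.

*Proof.* Suppose that $h_s$ has excess 2 at the start of round $t$. In that round its first two arcs leave. In round $t+1$, the private node passes its surplus on, the side arc returns, and the third arc leaves. Both surpluses reach $h_{s+1}$ after the turns of its arcs. Thus $h_{s+1}$ has excess 2 at the start of round $t+2$.

Each side arc therefore pays a visit lasting one round. By (3) and the numbering, this visit advances along the path by one arc per round and keeps its duration. Two surpluses at $h_1$ hence fire the module. In particular, the moving users fire the first module.

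If a trigger reaches an armed cell in round $t$, the latch moves in that round. The outlet leaves in round $t+1$, just before the latch's next turn, so the cell becomes spent. A second cell is triggered two rounds after the first, and the two extra arcs compensate for this delay. This proves (P1).

A single surplus runs to the sink without activating a side arc, which proves (P2). After a reload, the outlet acts before the latch, so the cell becomes armed. The two resulting holes restore the lane to its nominal position without making any excess at a hub positive. This proves (P3).

If $h_1$ holds two surpluses at the start of round $t$, all output visits lie in rounds $t+20L$ to $t+22L$. A lane affected as in (P2) or (P3) then needs at most $3L+2$ updates, and makes at least one per round. The successor's outputs move after round $t+40L$. This proves (P4).

Lemma 1(a) gives $L=O(1)$ and $N=O(r)$, which proves (a). Lemma 1(b) gives the hardness in (b). Membership in PSPACE follows by simulation.

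For (c), take the game of (a) with the new constants, and add $N^3$ nodes admissible to nobody. With probability $1-O(1/N)$, all users start on these nodes. In the first round, induction using (3) and (4) shows that every user takes its nominal position, except that the moving users enter their lane. The run then continues as in (a). ∎

### E. Modules for the Random Order

Random turns destroy the exact timing used above. We therefore let two surpluses meet by chance many times, and combine the resulting signals so as to restore their timing. Let $n$ be large and put $q=\lceil\ln n\rceil$.

| Parameter | Meaning |
|---|---|
| $\theta=n^4q^8$ | threshold of the output arcs |
| $G=16\theta$ | number of pulses required from a lane |
| $m=q^2\theta$ | number of arcs in a bundle |
| $\lambda=1/(q^3\theta^2)$ | inverse of the basic time scale |
| $\ell=q^2/\lambda^2$ | length of a lane |
| $W=1/(q\lambda)$ | width of the input window |
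| $\Delta=n\sqrt\ell=nq/\lambda$ | bound on timing fluctuations |
| $\sigma=q\Delta$ | range of a deliberate random delay |
| $D=30\ell$ | latency of a module |

We will use
$$\lambda W=\frac1q,\quad \lambda mG=\frac{16}q,\quad \frac1{m^2}=\frac\lambda q,\quad n^2\ll G\ll W\ll\Delta\ll\sigma\ll\ell. \tag{5}$$

A module has $n^2$ lanes and one *collector* node. Its output arcs have the collector as their home and have threshold $\theta$.

A lane has hubs $h_1,\dots,h_\ell$ and a sink $h_{\ell+1}$. Both outlets lead to $h_1$. From $h_s$, there are $m$ *forward arcs* to $m$ private nodes, each of which has one arc to $h_{s+1}$. Each hub also has its own side channel, with three parts.

1. A bundle of $m$ side arcs of threshold 2 leads from $h_s$ to the first node of a filter.
2. The *filter* is a chain of $12\ell$ links, each consisting of $m$ parallel arcs.
3. From the last filter node, $\sigma$ arcs lead into a path that ends at the collector. The $u$-th of them enters the path $D_s+u$ arcs before its end, where
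$$D_s=D-\lfloor(1+1/m)s+12\ell/m\rfloor .$$

A lane with $p\in\{0,1,2\}$ spent cells is *at rest* if, at each hub, exactly $p$ forward arcs and the arcs following them are away. A module is at rest if its lanes are, and all its side channels and output arcs are in nominal position. The lane entered by the moving users counts as having $p=2$ afterward, and is never used again.

## V. Performance Analysis

Give each user an independent Poisson clock of rate 1, and let it take a turn at every ring. The sequence of turns is exactly the random order.

Call an event *overwhelming* if it fails with probability $e^{-\Omega(n^2)}$. Polynomially many such events hold together overwhelmingly. An exponential time of rate at least 1 is overwhelmingly at most $n^2$. By Bernstein's inequality for martingales, a sum of at most $40\ell$ such times is overwhelmingly within $\Delta$ of the sum of their conditional means. This remains true when the rates depend on the past.

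### A. Amplification in a Lane

Let two surpluses enter a nominal lane at fixed times in $[0,W]$. Suppose that they reach $h_s$ at times $t$ and $t+g_s$. The first forward arc leaves at time $t+\xi_s$, where $\xi_s\sim\mathrm{Exp}(m)$.

While both surpluses are present, the side arcs compete with the forward arcs at the same total rate $m$. Let $J_s=1$ if a side arc leaves, and $J_s=0$ otherwise. We call such a visit a *pulse*. Then
$$\mathbb E[J_s\mid g_s]=\tfrac12e^{-mg_s}. \tag{6}$$
A side arc that has left returns a time $Z_s\sim\mathrm{Exp}(1)$ after the first forward departure. Put
$$X_s=(\xi_s-g_s)_++J_sZ_s .$$
The second forward arc leaves at time $t+g_s+X_s+\xi_s'$, where $\xi_s'\sim\mathrm{Exp}(m-1)$. The departure gap $y_s$ and the next arrival gap are therefore
$$y_s=g_s+X_s+\xi_s'-\xi_s\ge0,\qquad g_{s+1}=|y_s+E_s'-E_s|. \tag{7}$$
Here $E_s,E_s'\sim\mathrm{Exp}(1)$ are the times spent at the private nodes. All the exponential variables are independent. Moreover,
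$$\mathbb E[X_s\mid g_s]=e^{-mg_s}\left(\tfrac1m+\tfrac12\right)\le2\,\mathbb E[J_s\mid g_s]. \tag{8}$$

Let $T$ be the index of the hub that emits the $G$-th pulse, with $T=\ell$ if there is none.

**Lemma 3.** With probability $1-o(1)$, uniformly over the entry times, the lane emits at least $G$ pulses and $\sum_{s\le T}X_s\le\Delta$.

*Proof.* The difference $E'-E$ has density $e^{-|x|}/2$. For $y\ge0$ and $0<c\ne1$, integration gives
$$\mathbb E\,e^{-c|y+E'-E|}=\frac{e^{-cy}-ce^{-y}}{1-c^2}. \tag{9}$$
Write $\mathbb E_s$ for expectation given the history through the departures from $h_s$. Taking $c=m$ in (9) and using (6), we obtain
$$2\,\mathbb E_sJ_{s+1}=\frac{me^{-y_s}-e^{-my_s}}{m^2-1}\ge\frac{e^{-y_s}}{m+1}.$$
Taking $c=\lambda$ then gives
$$\mathbb E_se^{-\lambda g_{s+1}}\ge\frac{e^{-\lambda y_s}}{1-\lambda^2}-3\lambda m\,\mathbb E_sJ_{s+1}.$$
Let $\eta=\lambda/(m(m-1))\le2\lambda^2/q$. From (7), (8) and $e^{-x}\ge1-x$,
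$$\mathbb E_se^{-\lambda y_{s+1}}\ge(1-\eta)\,\mathbb E_se^{-\lambda g_{s+1}}-2\lambda\,\mathbb E_sJ_{s+1}.$$
Put $\gamma=(1-\eta)/(1-\lambda^2)$, so that $1+\lambda^2/2\le\gamma\le1+2\lambda^2$. The last two inequalities show that
$$\Psi_s=\gamma^{-s}e^{-\lambda y_s}+4\lambda m\sum_{s'\le s}J_{s'}$$
is a submartingale.

Since $\mathbb Ey_1\le W+2$, we have $\mathbb E\Psi_1\ge1-o(1)$. Optional stopping at the bounded time $T$ yields
$$1-o(1)\le\mathbb E\Psi_T\le\Pr(\text{at least }G\text{ pulses})+\gamma^{-\ell}+4\lambda mG.$$
The last two terms are at most $e^{-q^2/4}$ and $64/q$. Finally, (8) gives $\mathbb E\sum_{s\le T}X_s\le2G=o(\Delta)$, and Markov's inequality completes the proof. ∎

### B. Resynchronization at the Collector

**Lemma 4.** Let a module be at rest and have at most $18n^3$ output arcs. Let surpluses enter at fixed times in $[0,W]$, at most one for each armed cell of a lane. Suppose that at least $n^2/8$ lanes receive two. Then, overwhelmingly:

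1. all output arcs leave within one subinterval of $[D-\ell,D+\ell]$ of length $W/2$;
2. they return during $[D+10\ell,D+20\ell]$ and make no other moves;
3. the module is at rest by time $D+20\ell$.

If only one lane is known to receive two surpluses, the same holds with probability $1-o(1)$.

*Proof.* The timing bounds below hold overwhelmingly.

*Lanes.* A lane receiving one surplus emits no pulse. Every lane makes at most $6\ell$ updates, so it is at rest by time $W+6\ell+\Delta\le7\ell$.

In a lane receiving two surpluses, let the first to reach a hub be the first to leave it. Each takes time $\xi_s+E_s$ or $X_s+\xi_s'+E_s'$ to reach the next hub. Apart from $X_s$, the mean is $1+1/m$ or $1+1/(m-1)$. By (5), $\ell/(m(m-1))\le\Delta$. Hence a pulse at $h_s$ starts at a time between
$$(1+1/m)s-O(\Delta)\quad\text{and}\quad(1+1/m)s+\sum_{s'<s}X_{s'}+O(\Delta). \tag{10}$$

*Filters.* A pulse puts a surplus into its filter, followed by a hole at least $Z_s$ later. The surplus advances at rate at least $m$. The hole follows at rate 1 and brings the same arcs home. If it catches up, both disappear and the channel is nominal again.

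Compare their distance with a random walk that starts at 1 and steps upward with probability $m/(m+1)$. By the gambler's ruin formula, the pulse is lost in the filter with probability at most $1/m$.

Call a lane *good* if it satisfies the conclusion of Lemma 3 and its first $G$ pulses survive their filters. Since $G/m=o(1)$, a lane receiving two surpluses is good with probability $1-o(1)$. Different lanes are independent. Thus some lane is good with the probability claimed in either case of the lemma.

*Paths.* A surviving surplus crosses its filter in time $12\ell/m\pm O(\Delta)$, and its hole takes $12\ell\pm O(\Delta)$. Both then follow the same path of at most $31\ell$ arcs at rate 1, so the hole does not catch up. All surpluses reach the collector by time $D+8\ell$. All holes reach it between $D+10\ell$ and $D+19\ell+o(\ell)$.

Write the arrival time of a surviving surplus as $\beta+U$. Here $U$ is the time for its last $u$ steps, where $u$ indexes its entry point. These variables are defined by its own waiting times, regardless of the hole. Put $\beta_0=D-\sigma/16$. By (10), the choice of $D_s$ and $\sigma=q\Delta$, every surviving pulse has $\beta\ge\beta_0$. The first $G$ pulses of a good lane have $\beta\le\beta_0+\sigma/8$.

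Condition on the surviving pulses and their values of $\beta$. The entry points are independent and uniform. The variables $U$ are therefore independent, with density
$$f(x)=\frac1\sigma\sum_{u=1}^{\sigma}\frac{e^{-x}x^{u-1}}{(u-1)!}=\frac{\Pr(\mathrm{Poisson}(x)<\sigma)}\sigma .$$
By Markov's inequality,
$$f(x)\ge\frac1{2\sigma}\qquad\text{for }0\le x\le\sigma/2. \tag{11}$$

*Collector.* Let $C(t)$ count the surpluses that have arrived by time $t$, and let $\mu(t)$ be its conditional mean. The function $\mu$ is continuous, and $\mu(\beta_0)=0$. By (11), $\mu(\beta_0+\sigma/4)\ge G/16=\theta$.

Put $\delta=n\sqrt\theta=n^3q^4$, and choose $t^*\in[\beta_0,\beta_0+\sigma/4]$ with $\mu(t^*)=\theta-\delta$. At least $\mu(t^*)\ge\theta/2$ pulses have $\beta\le t^*$. Applying (11) to these pulses gives
$$\mu(t^*+W/3)-\mu(t^*)\ge\frac{\theta W}{12\sigma}=\frac{q\delta}{12}\ge3\delta .$$
Now $C(t)$ is a sum of independent indicators, and $\delta^2/\theta=n^2$. Chernoff bounds show that, overwhelmingly,
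$$C(t^*)<\theta,\qquad C(t^*+W/3)\ge\theta+\delta .$$
There are fewer than $\delta$ output arcs. All of them therefore leave between $t^*$ and $t^*+W/3+n^2$.

A departure leaves the collector with excess at least $\theta-1$, so no output arc returns before the holes arrive. A return leaves excess at most $\theta-1$, so none leaves a second time. After the last hole arrives, all remaining output arcs return within time $n^2$. This proves the three claims. ∎

The output window is narrower than the input window. This prevents timing errors from accumulating over a long computation.

### C. Two Moving Users

**Theorem 2.** Consider the random order.

(a) There is an infinite family of instances with two moving users in which, with probability $1-o(1)$, at least $2^{N^{1/21}}$ updates occur.

(b) For every language in PSPACE, there is a polynomial-time map from words $w$ to instances with two moving users and a marked user, with the following property. With probability at least $2/3$, tending to 1 as $|w|\to\infty$, the marked user ends away from its initial node if and only if $w$ is in the language.

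In these instances, all workloads are equal and every user has at most two admissible nodes.

*Proof.* Take a program with at most $n^2$ instructions and sets of size at most $n$, which executes at most $2^{n^2/q}$ instructions. Each module then has at most $(8n+1)\cdot2n^2\le18n^3$ output arcs. We show that the game executes the program with probability $1-o(1)$.

A *stage* consists of one firing and its effects on cells and on lanes, excluding the successor's lanes. Give every user a fresh Poisson clock for each stage. The lanes, side channels and output arcs of the firing module switch to these clocks when the first surplus enters. The affected cells and lanes switch when the first output arc leaves. These are stopping times, so the law of the process is unchanged.

An arc reacts only to its home. Hence, until a stage fails, the entry times of each stage are determined by the clocks of earlier stages. We may apply Lemma 4 conditionally on those times.

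The moving users overwhelmingly enter their lane within time $n^2$. The first module therefore fires with probability $1-o(1)$.

Now suppose that a module fires as in Lemma 4, and measure time from its first entry. Overwhelmingly, each visited cell settles within $2n^2$ of each arrival and departure, so Lemma 2 applies. The surpluses entering the successor lie in a window of length $W/2+2n^2\le W$. Since the successor is ready, Lemma 4 gives (P1) overwhelmingly.

A lane receiving one surplus emits no pulse, which gives (P2). In a reload, each cell becomes armed independently with probability $1/2$. Overwhelmingly, at least $n^2/8$ lanes have both cells armed. The resulting holes activate no side arc and bring the lanes to rest. This gives (P3).

Each lane affected as in (P2) or (P3) makes at most $4\ell$ updates. Overwhelmingly, the stage ends by time $D+26\ell$. The successor's outputs first move at time at least $2(D-\ell)=D+28\ell$. This gives (P4).

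A union bound over the stages bounds the failure probability by
$$o(1)+4\cdot2^{n^2/q}e^{-\Omega(n^2)}=o(1).$$

There are at most $4n^4\ell$ hubs, each accounting for $O(\ell m)$ users. Thus $N\le n^{40+o(1)}$. For (a), use Lemma 1(a) with $r=\lfloor n^2/q\rfloor-3$, which exceeds $N^{1/21}$ for large $n$. For (b), use Lemma 1(b), with $n$ a sufficiently large polynomial in $|w|$. ∎

### D. One Moving User

The next theorem shows that two moving users are necessary. Its proof extends Milchtaich's argument for a single surplus [3] to a surplus and a hole that move in any order.

**Theorem 3.** In every instance with one moving user, every sequence of updates has length at most $NM(M+1)$.

*Proof.* Let $b$ be the initial load vector. Put
$$p_i^k=a_ib_i+c_i^k,\qquad \bar p_i^k=p_i^k+a_i,$$
and let $o_k$ be the node of smallest index minimizing $\bar p_i^k$. Call user $k$ *settled* if $p^k_{x_k}\le\min_i\bar p_i^k$. All users except possibly the moving one are initially settled.

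If there is a first update, it takes the moving user $k$ to $o_k$. We claim that from then on all users are settled, and the loads are either $b$ or $b+e_u-e_v$ with $u\ne v$. In the former case the placement is an equilibrium.

In the latter case, let $k$ update from $x$ to $y$. Its old cost is at most $p_x^k$ unless $x=u$. Its new cost is at least $\bar p_y^k$ unless $y=v$. Since $k$ is settled, one of the following holds.

- *Push:* $x=u$ and $y\ne v$. Then $\bar p_y^k<\bar p_u^k$ and $\bar p_y^k\le p_v^k<\bar p_v^k$. As $y$ is a best response, $y=o_k$. The surplus moves to $o_k$.
- *Pull:* $x\ne u$ and $y=v$. Then $p_v^k<p_x^k$. The hole moves to $x$.
- *Final update:* $x=u$ and $y=v$. Then $p_v^k\le\min_i\bar p_i^k$, and the loads return to $b$.

In each case $k$ remains settled, which proves the claim.

Count the first update as a push. Consider a push by $k$ that is not its first. Since its previous push, $k$ has left $o_k$ by pulls alone, so $p_u^k<p_{o_k}^k$. Together with $\bar p_u^k>\bar p_{o_k}^k$, this gives $a_u>a_{o_k}$. Such a push therefore moves the surplus to a node of strictly smaller slope. There are at most $N$ first pushes, and hence at most $NM$ pushes in all.

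A user makes at most $M-1$ pulls without an intervening push of its own, because $p^k_{x_k}$ strictly decreases. The total number of updates is at most
$$NM+(M-1)(N+NM)+1\le NM(M+1).\qquad ∎$$

This gives a remedy when $p$ users move. If their new delays are introduced one at a time, and equilibrium is restored after each, then $pNM(M+1)$ updates suffice.

### E. Few Server Types

**Theorem 4.** If the capacities take $d$ distinct values, then every sequence of strictly improving switches, from any placement, has length less than $(2N^2M+1)^{d+1}$.

*Proof.* Fix such a sequence. It is finite by (2). Choose $\varepsilon>0$ so that every switch in it, by a user $k$ from $i$ to $j$, satisfies
$$c_j^k-c_i^k\le a_iN_i-a_j(N_j+1)-\varepsilon. \tag{12}$$
For each user, form a multigraph on the nodes with one edge for each of its switches. Give the edge the weight on the right of (12). Summing (12) shows that no cycle has negative weight.

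Let $\tilde c_j^k$ be the least weight of a possibly empty path ending at $j$. These constants also satisfy (12). The potential (2), with $\tilde c$ in place of $c$, therefore strictly decreases along the sequence.

Each minimum is attained by a path of at most $M-1$ edges. Every value of the new potential is thus an integer combination of $\varepsilon$ and the $d$ distinct slopes. Its coefficients have absolute value at most $N^2(M-1)+N(N+1)/2\le N^2M$. There are at most $(2N^2M+1)^{d+1}$ such values. ∎

The simulations in [1] use a single capacity, so Theorem 4 gives polynomial convergence in that setting for all workloads and delays. Exponential dependence on $d$ cannot be avoided, because the instances of Theorem 1(a) have $d\le M=O(N)$.

## VI. Conclusion

Best response service placement always recovers in polynomially many updates from the movement of one user. In the worst case, the movement of two users can start an arbitrary polynomial-space computation, and drawing the turns at random does not prevent this. Polynomial convergence is guaranteed when location changes are processed one at a time, or when the number of server types is bounded.

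The lower bounds are asymptotic and use exponentially spread capacities, so they do not describe typical deployments. We leave open whether the random order can require $2^{\Omega(N)}$ updates in this game. We also leave open the convergence time when one random numbering is drawn and then reused in every round.
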